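\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Personalized Federated Learning\\ with Gradient Return}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for PFLEGO, the personalized federated learning algorithm of Nikoloutsopoulos, Koutsopoulos and Titsias. With $r$ of $I$ clients taking part in each round, the average expected squared gradient norm over $T$ rounds is $\cO(\sqrt{I/(rT)})$ for non-convex losses. The proof consists of a polarization identity, a convexity argument in one variable and one telescoping sum. It never estimates how far the personalized weights move. It therefore needs none of the drift bounds, cross-smoothness constants or small local learning rates used for related algorithms, and it covers the whole range of learning rates in the original theorem. It also accounts for the dependence of the shared gradient on the personalized weights, which the original argument omits.
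\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a model together while their data stay on their own devices \cite{mcmahan}. When their tasks differ, it is common to share a feature extractor and give each client its own output layer, called a \emph{head}. PFLEGO \cite{pflego} trains such a model. In each round, the sampled clients take several gradient steps on their heads and return one gradient of the shared weights, and the server takes a step along the weighted sum of these gradients.

The main theorem of \cite{pflego} (Proposition 2 and Corollary 3.1 there) gives a rate of $\cO(\sqrt{I/T})$ for $I$ clients and $T$ rounds, and of $\cO(1/\sqrt T)$ under full participation. The argument given for it treats the training loss as a function of the shared weights alone. However, the sampled clients move their heads before reporting, while the other clients do not. The server's step is then not an unbiased gradient step, and the one-round inequality used in \cite{pflego} can fail (Section~\ref{sec:example}).

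The usual remedy is to prove that the heads move little. In this work we avoid that task altogether. The gradient of the loss is the sum of a part $A$ from the sampled clients and a part $B$ from the absent ones. The progress made by a step along $-A$ is governed by
\[
2\ip{A+B}{A}=\|A+B\|^2+\|A\|^2-\|B\|^2 .
\]
The only negative term belongs to clients whose heads have not moved. In expectation it is paid for by the positive terms of earlier rounds.

The paper contributes the following.
\begin{itemize}
\item A self-contained proof of the theorem in the model and under the assumptions of \cite{pflego}. It covers both sampling schemes, arbitrary client weights and any number of local steps.
\item An explicit bound that depends neither on the number of local steps nor on their learning rate. It remains true for any local optimizer that does not increase the loss, a variant suggested in \cite{pflego}.
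\item A one-line derivation of the explicit inequality of \cite{pflego}, with a smaller constant, when the heads do not affect the shared gradient. In the general case our rates are the same as theirs, but our absolute constants are larger.
\end{itemize}

Section~\ref{sec:related} reviews earlier analyses. Section~\ref{sec:framework} sets up the problem and states the results, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusions} concludes. The main proof is in Appendix~\ref{app:proof}.

\section{Related Work}\label{sec:related}

\paragraph{Non-convex SGD}
Summing the descent inequality of a smooth function is the standard way to analyze stochastic gradient descent (SGD) \cite{ghadimi}. The argument in \cite{pflego} follows its use for local SGD in \cite{yu}, and we keep this outline. Polarization is also routine in that literature, where its remainder is a drift term that needs a separate estimate. In our use of it, the remainder telescopes.

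\paragraph{FL with partial personalization}
The closest work is that of Pillutla et al.\ \cite{pillutla}. For their algorithm FedAlt, they point out that the updated heads and the server's step depend on the same sample. They handle this by \emph{virtual full participation}: they define the local iterates of absent clients too, substitute them into the gradient, and bound the resulting error. We borrow the definition, but make no such substitution. Chen et al.\ \cite{chen} obtain sharper rates for related algorithms; their Theorem 3.7 rests on six lemmas, including a recursion for the local drift. Both papers assume that each partial gradient is Lipschitz in the \emph{other} block of variables, and both shrink the local learning rate as the number of local steps grows. Their theorems thus do not imply the one considered here. On the other hand, they allow stochastic local gradients and local updates of the shared weights, and they do not assume bounded gradients. Mishchenko et al.\ \cite{mishchenko} analyze clients that return a gradient after nearly minimizing over their heads, assuming cocoercivity and a solution common to all clients.

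\paragraph{Potential functions and block updates}
Adding a quadratic correction for stale information to the objective is an established idea; see the analyses of the stochastic average gradient method \cite{sag} and of asynchronous block updates \cite{davis}. Our potential is of this kind. The second-moment formulas we use for random subsets are also standard \cite{richtarik}. The cost of updating two blocks simultaneously is commonly expressed through cross derivatives, as in the recent work \cite{zhu}. We instead use an elementary interpolation in the spirit of Landau's inequality \cite{landau}.

\section{Framework and Results}\label{sec:framework}

\subsection{Personalized FL Setting}

The parameters are $\psi=(W,\theta)$, where $\theta$ is shared and $W=(W_1,\dots,W_I)$ lists the heads. The training loss is
\[
\cL(\psi)=\sum_{i=1}^I\alpha_i\,\ell_i(W_i,\theta),\qquad \alpha_i\ge0,\quad \sum_i\alpha_i=1 .
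\]
In the model of \cite{pflego}, a head is one linear layer, and $\ell_i$ is the average cross-entropy of the logits $W_i\phi(x;\theta)$ over the data of client $i$. Apart from differentiability in each block, we use only two facts about this model:
\begin{equation}\label{eq:model}
\cL\text{ is bounded below},\qquad \ell_i(0,\theta)\text{ does not depend on }\theta .
\end{equation}

Norms are Euclidean. A function $f$ is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. In that case $f+\frac L2\|\cdot\|^2$ is convex, since its gradient is monotone, and integration along a segment gives
\begin{equation}\label{eq:smooth}
|f(z+\delta)-f(z)-\ip{\nabla f(z)}{\delta}|\le\tfrac L2\|\delta\|^2 .
\end{equation}
In particular, a gradient step with learning rate at most $2/L$ does not increase $f$.

\subsection{The Algorithm}

\subsubsection{Client Participation Process}

Let $0<r\le I$ and $p=r/I$. Each round draws a set $S$ of clients independently of the past. Either (a) clients join independently with probability $p$, or (b) $S$ is uniform among the sets of size $r$. In both cases $\Pr(i\in S)=p$, and
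\[
c=\Pr(i\in S,\ j\notin S)\in[0,p]
\]
is the same for all $i\ne j$. If $I=1$, we put $c=0$.

\subsubsection{Client and Server Updates}

Let $\psi_t$ be the parameters after $t$ rounds; we condition on the initialization $\psi_0$. The next round uses a server learning rate $\rho_t$, and we put $\gamma_t=\rho_t/p$. Within a round we drop the index $t$ and mark new values with $+$.

\paragraph{Client side}
Starting from $W_i$, client $i$ takes $\tau-1\ge0$ gradient steps on $\ell_i(\cdot,\theta)$ with learning rate $\beta$ and reaches $V_i$. It then computes
\[
g_i=\nabla_\theta\ell_i(V_i,\theta),\qquad U_i=V_i-\gamma\nabla_{W_i}\ell_i(V_i,\theta).
\]
We define $V_i,g_i,U_i$ for all clients, so they do not depend on $S$. The new head is $W_i^+=U_i$ if $i\in S$, and $W_i^+=W_i$ otherwise.

\paragraph{Server side}
The shared weights become $\theta^+=\theta-\gamma\sum_{i\in S}\alpha_ig_i$.

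\subsection{A Substitute for Unbiasedness}

For a list of vectors $x=(x_1,\dots,x_I)$, define
\[
Q(x)=\Big\|\sum_i x_i\Big\|^2+\frac cp\sum_i\|x_i\|^2 .
\]
Suppose that the sampled clients replace their gradients by arbitrary new vectors. The next proposition says that, up to a change in $Q$, a step along the new vectors still makes half the progress of an unbiased step.

\begin{prop}\label{prop:sampling}
Fix vectors $x_i,a_i$ for $1\le i\le I$. Let $y_i=a_i$ for $i\in S$ and $y_i=x_i$ otherwise. Put $X=\sum_ix_i$, $Y=\sum_iy_i$ and $A=\sum_{i\in S}a_i$. Then
\[
2\,\Exp\ip YA\ \ge\ p\|X\|^2+\Exp Q(y)-Q(x).
\]
\end{prop}

\begin{proof}
Let $B=Y-A=\sum_{i\notin S}x_i$. Two distinct clients are both present with probability $p-c$, and both absent with probability $1-p-c$. Hence
\[
\Exp\|A\|^2=(p-c)\Big\|\sum_ia_i\Big\|^2+c\sum_i\|a_i\|^2,\qquad
\Exp\|B\|^2=(1-p-c)\|X\|^2+c\sum_i\|x_i\|^2 .
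\]
Since $2\ip YA=\|Y\|^2+\|A\|^2-\|B\|^2$ and $0\le c\le p$, we get
\[
2\,\Exp\ip YA\ge\Exp\|Y\|^2-(1-p)\|X\|^2+c\sum_i\big(\|a_i\|^2-\|x_i\|^2\big).
\]
Finally, $p(\|a_i\|^2-\|x_i\|^2)=\Exp\|y_i\|^2-\|x_i\|^2$.
\end{proof}

\subsection{Convergence Rate}

Assumptions (A1)--(A3) below come from Proposition 2 of \cite{pflego}. Assumption (A4) is made in Appendix B of that paper, which also allows decreasing learning rates. As in \cite{pflego}, convergence to stationarity is measured by the average expected squared norm of the gradient in $\theta$. We evaluate this gradient at the algorithm's actual parameters. Write $\Delta=\cL(\psi_0)-\inf\cL$.

\begin{prop}\label{prop:main}
In the setting above, suppose that:
\begin{itemize}
\item[(A1)] $\cL(W,\cdot)$ is $L$-smooth for each fixed $W$;
\item[(A2)] $\|\nabla_\theta\ell_i\|\le G$ for each $i$;
\item[(A3)] $0<\beta<\frac2L$ and $\frac2L\frac rI>\rho_0\ge\rho_1\ge\dots>0$;
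\item[(A4)] $\ell_i(\cdot,\theta)$ is $L$-smooth for each $i$ and each fixed $\theta$.
\end{itemize}
Then, for all $\tau\ge1$ and $T\ge1$,
\begin{equation}\label{eq:main}
\sum_{t=0}^{T-1}\rho_t\,\Exp\|\nabla_\theta\cL(\psi_t)\|^2
\le 2\Delta+\frac Ir\,G^2\Big(2\rho_0+37L\sum_{t=0}^{T-1}\rho_t^2\Big).
\end{equation}
\end{prop}

\begin{corollary}\label{cor:rate}
Assume (A1), (A2), (A4) and $0<\beta<2/L$. With the constant learning rate $\rho=\frac1L\sqrt{\frac r{IT}}$,
\[
\frac1T\sum_{t=0}^{T-1}\Exp\|\nabla_\theta\cL(\psi_t)\|^2\le(2L\Delta+39G^2)\sqrt{\frac I{rT}} .
\]
In particular:
\begin{itemize}
\item the rate is $\cO(\sqrt{I/T})$ for each $r>0$, uniformly over $r\ge1$;
\item the rate is $\cO(1/\sqrt T)$ when $r=I$.
\end{itemize}
\end{corollary}

Both statements are proved in Appendix~\ref{app:proof}. Appendix~\ref{app:more} shows that the gradient with respect to the heads converges as well.

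\subsection{Comparison with the Original Argument}

The proof in \cite{pflego} sums the one-round inequality
\begin{equation}\label{eq:original}
\Exp\cL(\psi^+)\le\cL(\psi)-\rho\|\nabla_\theta\cL\|^2+\frac{LG^2}2\,\frac{I+r}r\,\rho^2 ,
\end{equation}
written there without the heads and obtained by an expansion over pairs of clients. Omitting the heads is justified if $\nabla_\theta\ell_i$ does not depend on $W_i$. In that case neither the expansion nor our potential is needed. The weight $w=\sum_{i\in S}\alpha_i$ satisfies $\Exp w^2\le\Exp w=p$, and the head updates do not increase the loss. So \eqref{eq:smooth} gives
\[
\Exp\cL(\psi^+)-\cL(\psi)\le-\rho\|\nabla_\theta\cL(\psi)\|^2+\tfrac L2\Exp(\gamma Gw)^2
\le-\rho\|\nabla_\theta\cL(\psi)\|^2+\frac{LG^2}2\,\frac Ir\,\rho^2 .
\]
This is \eqref{eq:original} with $I$ in place of $I+r$. The rest of our proof serves only to cover heads that do affect the shared gradient, as they do in a neural network.

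\section{An Example}\label{sec:example}

We show that \eqref{eq:original} does not follow from \eqref{eq:model} and (A1)--(A4). Take $I=4$ clients of equal weight, scheme (b) with $r=1$, scalar parameters, and
\[
\ell_i(W_i,\theta)=1+\sin W_i\,\sin\theta,\qquad \beta=1,\qquad\rho=0.01 .
\]
All the assumptions hold with $L=G=1$. Start from $W_i=\pi/6$ and $\theta=\varepsilon\in(0,1)$.

The local map $z\mapsto z-\sin\varepsilon\cos z$ is increasing, fixes $-\pi/2$, and moves each point of $(-\pi/2,\pi/2)$ to the left. As $\tau\to\infty$, therefore, $V_i,U_i\to-\pi/2$ and $g_i\to-\cos\varepsilon$. Whichever client is sampled,
\[
\cL(\psi^+)-\cL(\psi)\ \longrightarrow\ \tfrac18\sin(\varepsilon+\rho\cos\varepsilon)-\tfrac12\sin\varepsilon .
\]
As $\varepsilon\to0$, this limit tends to $\frac18\sin\rho>10^{-3}$. Inequality \eqref{eq:original} allows an increase of at most $\frac52\rho^2=2.5\cdot10^{-4}$, wherever its gradient is evaluated. It thus fails for small $\varepsilon$ and large $\tau$. This refutes a step of the original proof; the rates themselves hold by Corollary~\ref{cor:rate}.

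\section{Conclusions}\label{sec:conclusions}

Adding $\frac\gamma2Q$ to the training loss lets the usual SGD argument go through for PFLEGO, however far the clients move their heads. Two questions remain open here. First, we have not determined the best constants in \eqref{eq:main}. Second, Proposition~\ref{prop:sampling} needs no bound on the gradients, so it may help with algorithms that are analyzed under bounded gradient dissimilarity instead of (A2).

\begin{thebibliography}{99}
\bibitem{chen} Y.~Chen, L.~Cao, K.~Yuan and Z.~Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409, 2023.
\bibitem{davis} D.~Davis, B.~Edmunds and M.~Udell. The sound of APALM clapping: faster nonsmooth nonconvex optimization with stochastic asynchronous PALM. arXiv:1606.02338, 2016.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23, 2013.
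\bibitem{landau} E.~Landau. Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen. \emph{Proc. London Math. Soc.} (2) 13, 1913/14.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{mishchenko} K.~Mishchenko, R.~Islamov, E.~Gorbunov and S.~Horv\'ath. Partially personalized federated learning: breaking the curse of data heterogeneity. arXiv:2305.18285, 2023.
\bibitem{pflego} S.~Nikoloutsopoulos, I.~Koutsopoulos and M.~K.~Titsias. Personalized federated learning with exact stochastic gradient descent. arXiv:2202.09848.
\bibitem{pillutla} K.~Pillutla, K.~Malik, A.~Mohamed, M.~Rabbat, M.~Sanjabi and L.~Xiao. Federated learning with partial model personalization. \emph{ICML}, 2022. arXiv:2204.03809.
\bibitem{richtarik} P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. \emph{Math. Program.} 156, 2016.
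\bibitem{sag} M.~Schmidt, N.~Le Roux and F.~Bach. Minimizing finite sums with the stochastic average gradient. \emph{Math. Program.} 162, 2017.
\bibitem{yu} H.~Yu, S.~Yang and S.~Zhu. Parallel restarted SGD with faster convergence and less communication: demystifying why model averaging works for deep learning. \emph{AAAI}, 2019.
\bibitem{zhu} S.~Zhu, J.~Zeng, Z.~Kou, Y.~Tong and Y.~Liu. Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489, 2026.
\end{thebibliography}

\appendix

\section{Proof of the convergence rate}\label{app:proof}

The last head step is taken at the same time as the server's step. To handle it, we bound the effect of a gradient step for one function on a nearby function.

\begin{lemma}\label{lem:step}
Let $f$ and $\tilde f$ be $L$-smooth with $|f-\tilde f|\le\varepsilon$. If $v=\nabla f(V)$ and $0\le\gamma\le2/L$, then
\[
\tilde f(V-\gamma v)-\tilde f(V)\le2\gamma L\varepsilon .
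\]
\end{lemma}

\begin{proof}
Put $h(s)=\tilde f(V-sv)-\tilde f(V)$. By \eqref{eq:smooth} for $f$, we have $h(s)\le2\varepsilon-s(1-Ls/2)\|v\|^2$. This settles the case $1\le\gamma L\le2$. The function $k(s)=h(s)+\frac L2s^2\|v\|^2$ is convex, with $k(0)=0$ and $k(1/L)\le2\varepsilon$. So $h(\gamma)\le k(\gamma)\le2\gamma L\varepsilon$ when $\gamma L\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix a round and condition on the past. Put $\kappa=\gamma^2LG^2$ and $w=\sum_{i\in S}\alpha_i$, so that $w^2\le w$ and $\Exp w=p$. We use the notation of Proposition~\ref{prop:sampling} with
\[
x_i=\alpha_i\nabla_\theta\ell_i(W_i,\theta),\qquad a_i=\alpha_i\nabla_\theta\ell_i(U_i,\theta).
\]
Then $X=\nabla_\theta\cL(W,\theta)$ and $Y=\nabla_\theta\cL(W^+,\theta)$. By (A2),
\[
\|X\|\le G,\qquad\|Y-X\|\le2Gw,\qquad\|\theta^+-\theta\|\le\gamma Gw .
\]

\medskip\noindent\textbf{Client side.}
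For a set $J$ of clients, define the effect of their last head steps, and its linearization in the shared weights:
\[
F_J(\delta)=\sum_{i\in J}\alpha_i\big[\ell_i(U_i,\theta+\delta)-\ell_i(V_i,\theta+\delta)\big],\qquad
R_J(\delta)=F_J(0)+\ip{\nabla F_J(0)}\delta .
\]
Lemma~\ref{lem:step}, with $f=\ell_i(\cdot,\theta)$, $\tilde f=\ell_i(\cdot,\theta+\delta)$ and $\varepsilon=G\|\delta\|$, gives $F_J(\delta)\le2\gamma LG\|\delta\|$. Also, $F_J$ is the difference of the training losses at two fixed lists of heads, so it is $2L$-smooth by (A1). Hence \eqref{eq:smooth} gives
\begin{equation}\label{eq:R}
R_J(\delta)\le2\gamma LG\|\delta\|+L\|\delta\|^2 .
\end{equation}
Now $R_J(\delta)$ is affine in $\delta$ and additive in $J$, and $X$ does not depend on $S$. Therefore
\begin{equation}\label{eq:client}
\begin{aligned}
\Exp R_S(\gamma Y)&=\tfrac p2R_{\{1,\dots,I\}}(2\gamma X)+\tfrac12\Exp R_S\big(2\gamma(Y-X)\big)\\
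&\le\tfrac p2(4+4)\kappa+\tfrac12\Exp(8w+16w^2)\kappa\ \le\ 16p\kappa .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Server side.}
The first $\tau-1$ local steps do not increase the loss, so $\cL(W^+,\theta)\le\cL(\psi)+F_S(0)$. Moreover, $\sum_{i\in S}\alpha_ig_i=A-\nabla F_S(0)$. Applying \eqref{eq:smooth} to $\cL(W^+,\cdot)$ gives
\begin{equation}\label{eq:server}
\cL(\psi^+)\le\cL(\psi)-\gamma\ip YA+R_S(\gamma Y)+\tfrac12\kappa w .
\end{equation}

\medskip\noindent\textbf{The potential.}
Let $x_i^+=\alpha_i\nabla_\theta\ell_i(W_i^+,\theta^+)$, which differs from $y_i$ only through the change in $\theta$. Each $\alpha_i\ell_i(W_i^+,\cdot)$ is $L$-smooth: set all the other heads to zero in (A1) and use \eqref{eq:model}. Thus, in passing from $y$ to $x^+$, each entry moves by at most $L\gamma Gw$. By (A1), so does the sum of the entries. In both lists, entry $i$ has norm at most $\alpha_iG$ and the sum has norm at most $G$. Since $c\le p$,
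\begin{equation}\label{eq:Q}
Q(x^+)-Q(y)\le\Big(2G+\sum_i2\alpha_iG\Big)L\gamma Gw=4\gamma LG^2w .
\end{equation}
Add $\gamma/2$ times \eqref{eq:Q} to \eqref{eq:server} and take expectations. By Proposition~\ref{prop:sampling} and \eqref{eq:client},
\begin{equation}\label{eq:round}
\Exp\Big[\cL(\psi^+)+\frac\gamma2Q(x^+)\Big]\le\cL(\psi)+\frac\gamma2Q(x)-\frac\rho2\|X\|^2+\frac{37}2\,p\kappa ,
\end{equation}
where $\frac{37}2=16+\frac12+2$.

Since $Q\ge0$ and $\gamma_{t+1}\le\gamma_t$, we may replace $\gamma_t$ by $\gamma_{t+1}$ on the left. The inequalities then telescope in expectation. The potential $\cL+\frac\gamma2Q$ is never below $\inf\cL$. Initially it is at most $\cL(\psi_0)+\gamma_0G^2$, because $Q(x)\le2G^2$. Hence
\[
\frac12\sum_{t=0}^{T-1}\rho_t\,\Exp\|\nabla_\theta\cL(\psi_t)\|^2\le\Delta+\gamma_0G^2+\frac{37}2\,pLG^2\sum_{t=0}^{T-1}\gamma_t^2 .
\]
Substituting $\gamma_t=\rho_t/p$ gives \eqref{eq:main}.
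\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $pT<1$, the claim follows from $\|\nabla_\theta\cL\|\le G$. Otherwise $\rho=\frac1L\sqrt{p/T}\le p/L$, so (A3) holds. Dividing \eqref{eq:main} by $\rho T$ bounds the average by
\[
\frac{2L\Delta+37G^2}{\sqrt{pT}}+\frac{2G^2}{pT}\le\frac{2L\Delta+39G^2}{\sqrt{pT}} .\qedhere
\]
\end{proof}

\section{Further consequences of the proof}\label{app:more}

Nothing in this appendix is needed for the results above.

\paragraph{Stationarity of the heads}
Use the learning rate of Corollary~\ref{cor:rate}, with $pT\ge1$. Let $D=\cL(W,\theta)-\cL(W^+,\theta)$. In deriving \eqref{eq:server} we used $-D\le F_S(0)$. If we use $-D\le-\frac13D+\frac23F_S(0)$ instead, the term $R_S(\gamma Y)$ is replaced by
\[
-\tfrac13D+\tfrac13R_S(3\gamma X)+\tfrac13R_S\big(3\gamma(Y-X)\big).
\]
By \eqref{eq:R}, its expectation is at most $-\frac13\Exp D+21p\kappa$. Since $p\kappa T=G^2/L$ and $\gamma\le1/L$, the same telescoping gives $\sum_{t<T}\Exp D_t\le3(\Delta+25G^2/L)$.

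Let $\eta$ be the learning rate of the first local step, so $\eta=\beta$ if $\tau\ge2$ and $\eta=\gamma$ if $\tau=1$. That step lowers $\ell_i$ by at least $\eta(1-L\eta/2)\|\nabla_{W_i}\ell_i(W_i,\theta)\|^2$, and later steps do not raise it. As $\alpha_i^2\le\alpha_i$,
\[
\frac1T\sum_{t=0}^{T-1}\Exp\|\nabla_W\cL(\psi_t)\|^2\le\frac{3(\Delta+25G^2/L)}{\eta(1-L\eta/2)\,pT}.
\]
This is $\cO(1/(pT))$ for $\tau\ge2$ and fixed $\beta$, and $\cO(1/\sqrt{pT})$ for $\tau=1$. The rate of Corollary~\ref{cor:rate} therefore holds for the full gradient $\nabla_\psi\cL$.

\paragraph{Other local updates}
The proof of Proposition~\ref{prop:main} uses the first $\tau-1$ steps only through $\ell_i(V_i,\theta)\le\ell_i(W_i,\theta)$. They can be replaced by any procedure with this property that does not depend on the current sample $S$. The last head step can also use the learning rate $\alpha_i\gamma$, as in Section 3.3 of \cite{pflego}, instead of the rate $\gamma$ of their Algorithm 1. The bound in Lemma~\ref{lem:step} only improves.

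\paragraph{Where the assumptions are used}
The linearity of the heads serves only to deduce from (A1) that each $\alpha_i\ell_i$ is $L$-smooth in $\theta$. The results therefore hold for any architecture with this property, for instance when each $\ell_i$ is $L$-smooth in $\theta$. Finally, (A1), (A2) and (A4) need not hold for all heads. For client $i$, the proof uses only the convex hull of $0$, the local iterates that can occur, and the corresponding points $V_i-L^{-1}\nabla_{W_i}\ell_i(V_i,\theta)$.

\end{document}
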